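\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\En{\mathcal{E}}
\def\Pa{\mathcal{P}}
\def\sgn{\mathrm{sign}}
\def\Do{D_{\mathrm{odd}}}
\def\eps{\varepsilon}

\begin{document}

\title{Provable Identifiability of Mixtures of Sparse Linear Classifiers from One Round of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture of sparse linear classifiers, each query is answered by the sign of its inner product with one of $r$ unknown $s$-sparse vectors, chosen at random. For $r>2$, existing recovery schemes impose structural conditions, such as a private coordinate for every vector. Gandikota, Mazumdar, and Pal asked whether this can be avoided and how many queries are necessary. We answer both questions for non-adaptive queries. Assuming only that no two vectors are nearly opposite, we show that the query complexity for average error $\eps$ is $r^2s/\eps$ for equal mixing weights and $r^2s/\eps^2$ for arbitrary unknown weights, up to logarithmic factors. The vectors may share their supports and may be arbitrarily close to each other. For equal weights, a polynomial-time decoder loses a further factor of only $r^{\eta}$, for any fixed $\eta>0$. The analysis adapts a framework developed for identifying sparse two-layer neural networks. Its main step is a dimension-free inequality that bounds the cost of matching two mixtures by the mean squared difference of their expected responses.
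\end{abstract}

\section{Introduction}

Given $n$ binary responses $y_i=\sgn(w^\top x_i)$ to queries $x_i\in\R^p$, one-bit compressed sensing seeks the unknown $s$-sparse unit vector $w$~\cite{BB}. If the queries are fixed in advance, about $s/\eps$ of them are necessary and sufficient for error $\eps$, up to logarithmic factors~\cite{JLBB}. The responses may, however, come from a heterogeneous population. Gandikota, Mazumdar, and Pal~\cite{GMP20} modeled this with $r$ unknown sparse vectors, one of which is selected at random to answer each query. The learner is not told which one. Their model is the one-bit counterpart of mixtures of sparse linear regressions~\cite{Yin,KMMP}.

For $r>2$, the schemes in~\cite{GMP20} require each vector to have a coordinate on which all the others vanish. Such coordinates allow a query to isolate one vector. Ignoring logarithms, the vectors are then recovered from $r^6s^3+r^3s/\eps$ queries in two rounds, while the bound for one round is exponential in $r$. Removing this condition and proving optimality were left open. The supports were later shown to be recoverable in general~\cite{GMP21,Pol}. To our knowledge, guarantees for the vectors themselves still require structural conditions~\cite{Pol}.

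The model has also been studied with random covariates and without sparsity. For Gaussian covariates and separated vectors, polynomially many samples suffice, but statistical query algorithms need superpolynomial complexity~\cite{CDV,DKS}. In econometrics, the model is called binary choice with random coefficients, and rates are known when the coefficients have a smooth density in a fixed dimension~\cite{GK,GL}.

Two questions remain. First, can all $r$ vectors be estimated from one round of queries, polynomial in $r$ and $s$ and polylogarithmic in $p$, when they overlap arbitrarily? Second, what is the smallest number of queries for which this is possible?

Our starting point is that the expected response is a two-layer neural network with sign activations and sparse weights. Li, Wang, and Ding~\cite{LWD} analyzed sparse two-layer ReLU networks by extending the Restricted Isometry Property (RIP). They bound the discrepancy between two networks from below by a permutation-invariant distance between their weights, and compare this with an upper bound that follows from the fit to the data. Their lower bound expands the discrepancy in tensor powers of the weights, following~\cite{GLM}, and uses a power high enough to make incoherent neurons nearly orthogonal. We take this strategy from~\cite{LWD}, although we use none of its statements.

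Without incoherence, no single power separates the neurons. We instead compare the whole tensor expansion with that of a random partition of the sphere. This controls, at every scale, how differently two mixtures populate the cells of the partition. For equal weights these differences are integers, so they are bounded by their squares. This observation yields the rate $r^2s/\eps$, which we prove optimal for one round up to logarithmic factors.

Section~\ref{sec_main} states the results and describes a polynomial-time decoder. Section~\ref{sec_con} discusses their limits. All proofs are in the Appendix.

\section{Main result}\label{sec_main}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and set $\sgn(0)=1$. The angle $\theta(u,v)$ between unit vectors satisfies $\|u-v\|\le\theta(u,v)\le\frac{\pi}{2}\|u-v\|$. Mixtures and their differences are finitely supported measures on the unit sphere. For a signed measure $\sigma$, let $|\sigma|$ be the sum of the absolute values of its masses, and define
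\[
\sigma^\circ(Q)=\sigma(Q)-\sigma(-Q),\qquad
f_\sigma(x)=\int\sgn(w^\top x)\,d\sigma(w),\qquad
\En(\sigma)=\E f_\sigma(x)^2,
\]
where $x$ is a standard Gaussian vector. The letters $c$ and $C$ denote positive constants that may change between occurrences. They are universal unless stated otherwise. For a failure probability $\delta\in(0,1)$, put $L=\log(2pn/\delta)$.

\subsection{Formulation}

Let $\mu^\star=\sum_{j=1}^r a_j^\star\delta_{w_j^\star}$ be a probability measure, where each $w_j^\star\in\R^p$ is a unit vector with at most $s$ nonzero entries. Repeated vectors are allowed. A \emph{one-round scheme} chooses $x_1,\ldots,x_n$, possibly at random, and then observes
\[
y_i=\sgn(w_{k_i}^{\star\top}x_i),\qquad i=1,\ldots,n.
\]
The hidden labels $k_i$ are independent of each other and of the queries, with $\P(k_i=j)=a_j^\star$. Thus $\E[y_i\mid x_i]=f_{\mu^\star}(x_i)$. The model of~\cite{GMP20} has \emph{equal weights}, $a_j^\star=1/r$.

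We measure error by the Wasserstein distance $D_1(\mu,\mu^\star)=\sup_\phi\int\phi\,d(\mu-\mu^\star)$, where $\phi$ ranges over $1$-Lipschitz functions. For equal weights, this is the average error under the best relabeling,
\[
D_1(\mu,\mu^\star)=\min_{\text{permutations }\tau}\ \frac1r\sum_{j=1}^r\|w_{\tau(j)}-w_j^\star\|.
\]
By \emph{Gaussian queries} we mean independent standard Gaussian $x_i$. Our first estimator is
\begin{equation}\label{eq:ls}
\widehat\mu\in\arg\min_\mu\ \frac1n\sum_{i=1}^n\bigl(y_i-f_\mu(x_i)\bigr)^2,
\end{equation}
where $\mu$ ranges over mixtures of $r$ unit vectors that are $s$-sparse. In the equal-weight model, $\mu$ is also restricted to equal weights. The minimum is attained because only finitely many sign patterns occur.

\subsection{Main result}

\begin{assumption}\label{as}
For some $\omega>0$, one has $\|w_j^\star+w_k^\star\|\ge\omega$ for all $1\le j,k\le r$.
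\end{assumption}

\begin{remark}[Discussion of Assumption~\ref{as}]
Some condition of this kind is unavoidable. An equal mixture of $w$ and $-w$ answers every query not orthogonal to $w$ with a fair coin, so finitely many queries cannot locate a generic $w$ when $s\ge2$. The assumption does not restrict the supports or the distances $\|w_j^\star-w_k^\star\|$. For example, it holds with $\omega=\sqrt2$ for every family of nonnegative vectors.
\end{remark}

\begin{theorem}\label{thm_main}
Under Assumption~\ref{as} and with Gaussian queries, the estimator~\eqref{eq:ls} satisfies, with probability at least $1-\delta$,
\[
D_1(\widehat\mu,\mu^\star)\le\frac C\omega\times
\begin{cases}
r^2sL\log^2(2r)/n&\text{for equal weights},\\[2pt]
r\log(2r)\sqrt{sL/n}&\text{for arbitrary weights}.
\end{cases}
\]
\end{theorem}

A different estimator controls the error of every vector with essentially the same number of queries.

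\begin{theorem}\label{thm_max}
Suppose that the weights are equal, Assumption~\ref{as} holds, and $0<\eps\le\omega$. From $n\ge Cr^2sL\log(2r)/\eps$ Gaussian queries, one can compute at most $r$ unit vectors that are $s$-sparse and, with probability at least $1-\delta$, form a set within Hausdorff distance $\eps$ of $\{w_1^\star,\ldots,w_r^\star\}$. In particular, if the $w_j^\star$ are more than $2\eps$ apart, the output matches them one to one with every error at most $\eps$.
\end{theorem}

No choice of non-adaptive queries does substantially better.

\begin{theorem}\label{thm_lb}
Let $C\log(2r)\le s\le p$ and $0<\eps<1/16$. Consider any one-round scheme that outputs a mixture of at most $r$ unit vectors.
\begin{enumerate}
\item[(a)] If $n\le cr^2s/(\eps\log(1/\eps))$, there is an equal-weight mixture on which, with probability at least $1/2$, both the $D_1$ error and the Hausdorff error exceed $\eps$.
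\item[(b)] If $r\ge C\log(1/\eps)$ and $n\le cr^2s/\eps^2$, there is a mixture on which the $D_1$ error exceeds $\eps$ with probability at least $1/2$.
\end{enumerate}
In both cases, the mixture satisfies $\|w_j^\star\pm w_k^\star\|\ge1$ for $j\ne k$.
\end{theorem}

\begin{remark}[Interpretation of Theorems~\ref{thm_main}--\ref{thm_lb}]
With equal weights, changing one classifier's answer shifts the response probability by $1/r$, which takes about $r^2$ responses to detect. The theorems say that this factor is the entire price of mixing, compared with one-bit compressed sensing. Taking $s=p$ gives the sample complexity of the Gaussian model of~\cite{CDV,DKS} in the range of Theorem~\ref{thm_lb}. It is $r^2p/\eps$ for equal weights and $r^2p/\eps^2$ in general, up to logarithmic factors and for constant $\omega$.
\end{remark}

An additional factor of $r$ gives a one-to-one matching even when the vectors are clustered.

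\begin{corollary}[Recovery of every vector and variable selection]\label{cor}
Suppose that the weights are equal, Assumption~\ref{as} holds, and $0<\eps\le\omega$. With $n\ge Cr^3sL\log^2(2r)/\eps$ Gaussian queries, the estimator~\eqref{eq:ls} satisfies $\sum_j\|\widehat w_{\tau(j)}-w_j^\star\|<\eps$ for some permutation $\tau$, with probability at least $1-\delta$. If all nonzero entries of the $w_j^\star$ have magnitude at least $2\eps$, thresholding at $\eps$ then recovers every support.
\end{corollary}

This is the guarantee sought in~\cite{GMP20}. It needs one round, no private coordinates, and no term of order $r^6s^3$.

\subsection{Elaboration on the main result}

Assumption~\ref{as} only removes the ambiguity of opposite pairs. Define
\[
\Do(\mu,\mu')=\sup\Bigl\{\int\phi\,d(\mu-\mu'):\ \phi\text{ is $1$-Lipschitz and }\phi(-w)=-\phi(w)\Bigr\}.
\]
This quantity vanishes exactly when the mixtures differ by opposite pairs of equal mass. The following version of Theorem~\ref{thm_main} holds for every mixture.

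\begin{theorem}\label{thm_elab}
With Gaussian queries and with probability at least $1-\delta$, one has $\Do(\widehat\mu,\mu^\star)\le Cr^2sL\log^2(2r)/n$ for equal weights, and $\Do(\widehat\mu,\mu^\star)\le Cr\log(2r)\sqrt{sL/n}$ for arbitrary weights.
\end{theorem}

\begin{remark}[Sketch proof of Theorem~\ref{thm_elab}]
For equal weights, we establish the two bounds
\[
\frac{c\,\Do(\widehat\mu,\mu^\star)}{r\log^2(2r)}\le\En(\widehat\mu-\mu^\star)\le\frac{CrsL}{n}.
\]
The upper bound follows by counting sign patterns. The lower bound plays the role of the RIP-type inequality of~\cite{LWD}, and it is linear in the distance. To prove it, we cut the sphere by about $\lambda$ random hyperplanes. Comparing tensor expansions shows that the cells $Q$ satisfy $\E\sum_Q\sigma^\circ(Q)^2\le C\lambda\En(\sigma)$. For $\sigma=r(\widehat\mu-\mu^\star)$, each $\sigma^\circ(Q)$ is an integer. Hence only about $\lambda\En(\sigma)$ points cannot be matched within their own cells, whose diameters on the support are about $\log(2r)/\lambda$. We then sum over $O(\log(2r))$ scales.

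Bounding transport costs through nested random partitions is standard~\cite{Cha,IT}, as is the exponential kernel of a Poisson hyperplane partition~\cite{OT}. The closest earlier inequality that we know is Alexander's lower bound for halfspace discrepancy~\cite{Ale}, which depends on the dimension and on the minimum distance between the points.
\end{remark}

\subsection{Polynomial-time decoding}

We do not know how to solve~\eqref{eq:ls} efficiently, and~\cite{DKS} suggests that Gaussian queries are an obstacle. We therefore place the queries in $O(s\log(2p))$ random subspaces of a fixed dimension $d$, all sharing $d-1$ directions. The decoder has three stages.

\textbf{Fitting.} In each subspace, a convex program estimates the projected mixture with unrestricted weights.

\textbf{Rounding.} Dynamic programming on nested random partitions converts that estimate into $r$ vectors of equal weight.

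\textbf{Assembling.} The shared directions align the lists from different subspaces. The remaining directions give linear measurements of each vector, which are decoded by $\ell_1$ regularization.

The fitting stage uses multiscale thresholding, as in~\cite{GL}. The alignment of projections follows an idea used for other mixture models~\cite{KMV,FL}.

\begin{theorem}\label{thm_eff}
For each $\eta>0$, there are a constant $C_\eta$ and a one-round scheme, with running time polynomial in $p$, $r$, and $n$, such that the following holds. For equal weights and under Assumption~\ref{as}, its output satisfies, with probability at least $9/10$,
\[
D_1(\widehat\mu,\mu^\star)\le\frac{C_\eta\,r^{2+\eta}s\log^{C_\eta}(2pn)}{\omega n}.
\]
\end{theorem}

Running time counts real arithmetic operations, and the degree of the polynomial depends on $\eta$. It suffices to solve the convex programs to inverse polynomial accuracy.

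\section{Concluding Remarks}\label{sec_con}

We showed that mixtures of sparse linear classifiers can be identified in one round without conditions on their supports, and we determined the query complexity up to logarithmic factors. The results have several limits. The lower bounds concern one round and $s\ge C\log(2r)$. For a one-to-one matching of clustered vectors with every error at most $\eps$, a factor of $r$ separates Corollary~\ref{cor} from Theorem~\ref{thm_lb}. We do not claim that the dependence on $\omega$ in Theorem~\ref{thm_main} is optimal, and the bounds of~\cite{GMP20} do not depend on $\omega$ when private coordinates exist. Finally, it would be interesting to remove the factor $r^\eta$ from Theorem~\ref{thm_eff}.

\appendices

\section{Analysis: proof of Theorems~\ref{thm_main} and~\ref{thm_elab}}

The proof combines the following two bounds. Auxiliary results are collected in Appendix~\ref{sec_tech}.

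\begin{lemma}\label{lem:lower}
Let $\mu,\mu'$ be probability measures on the unit sphere of any dimension, each with at most $r$ atoms.
\begin{enumerate}
\item[(a)] If all masses are multiples of $1/r$, then $\Do(\mu,\mu')\le Cr\log^2(2r)\,\En(\mu-\mu')$.
\item[(b)] In general, $\Do(\mu,\mu')\le C\log(2r)\sqrt{r\,\En(\mu-\mu')}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:upper}
With Gaussian queries, the estimator~\eqref{eq:ls} satisfies $\En(\widehat\mu-\mu^\star)\le CrsL/n$ with probability at least $1-\delta$.
\end{lemma}

Substituting Lemma~\ref{lem:upper} into Lemma~\ref{lem:lower} proves Theorem~\ref{thm_elab}. Theorem~\ref{thm_main} then follows from Lemma~\ref{lem:odd}(a). Under the hypotheses of Corollary~\ref{cor}, Theorem~\ref{thm_elab} gives $2r\Do<\eps\le\omega$. Lemma~\ref{lem:odd}(b) yields $rD_1<\eps$, which proves the corollary.

\section{Proof of Lemma~\ref{lem:lower} (lower bound)}

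We use the random partitions $\Pa_\lambda$ defined in Appendix~\ref{sec_tech}. Two points at distance greater than $A/\lambda$ share a cell of $\Pa_\lambda$ with probability at most $e^{-A}$. Also, $\int\phi\,d\sigma^\circ=2\int\phi\,d\sigma$ for odd $\phi$.

\subsection{Equal weights}

Let $\sigma=r(\mu-\mu')$. The measure $\sigma^\circ$ has integer masses, $|\sigma^\circ|\le4r$, and its support $P$ has at most $4r$ points. Fix any $E>\En(\sigma)$, and set
\[
J=\lceil\log_2(2r)\rceil,\qquad A=\log\bigl(32r^2(J+1)\bigr),\qquad
\lambda_j=\frac{2^j}{8\pi E},\qquad Z_j=\sum_{Q\in\Pa_{\lambda_j}}\sigma^\circ(Q)^2
\]
for $0\le j\le J$. Lemma~\ref{lem:kernel} gives $\E Z_j\le2^j/4$. Each of the following events fails with probability at most $1/4$.
\begin{itemize}
\item $Z_0=0$. This follows from Markov's inequality, since $Z_0$ is an integer.
\item $\sum_{j=1}^J2^{-j}Z_j\le J$. This also follows from Markov's inequality.
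\item For all $0\le j\le J$ and $Q\in\Pa_{\lambda_j}$, the diameter of $Q\cap P$ is at most $A/\lambda_j$. This follows from a union bound over $J+1$ levels and at most $8r^2$ pairs.
\end{itemize}
Fix a realization in which all three hold. Integrality gives $\sum_Q|\sigma^\circ(Q)|\le Z_j$ at level $j$. By Lemma~\ref{lem:tree},
\[
2r\Do(\mu,\mu')\le\sum_{j=1}^J\frac{AZ_j}{\lambda_{j-1}}+\frac{4rA}{\lambda_J}\le16\pi A(J+1)E.
\]
Letting $E$ decrease to $\En(\sigma)=r^2\En(\mu-\mu')$ proves part (a).

\subsection{Arbitrary weights}

Let $\sigma=\mu-\mu'$, and again let $P$ be the support of $\sigma^\circ$. Use the trivial partition at level $0$, with diameter $\ell_0=2$. At level $j\ge1$, use $\Pa_{2^j}$, define $Z_j$ as the sum of squared cell masses, and put $\ell_j=2^{-j}\log(32r^22^j)$. By a union bound, with probability at least $3/4$, every level-$j$ cell meets $P$ in a set of diameter at most $\ell_j$, for all $j$.

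At most $4r$ cells at each level have nonzero mass, so $\sum_Q|\sigma^\circ(Q)|\le\sqrt{4rZ_j}$. By Lemma~\ref{lem:kernel} and Jensen's inequality,
\[
\E\sum_{j\ge1}\ell_{j-1}\sqrt{4rZ_j}\le\sqrt{8\pi r\En(\sigma)}\sum_{j\ge1}\ell_{j-1}2^{j/2}\le C\log(2r)\sqrt{r\En(\sigma)}.
\]
By Markov's inequality, some realization satisfies the diameter bounds and makes the random sum at most twice the right side. Lemma~\ref{lem:tree}, with $J\to\infty$, proves part (b).

\section{Proof of Lemma~\ref{lem:upper} (upper bound)}

We use the following case of~\cite[Theorem 11.4]{GKKW}. Suppose that $|y|\le1$ and that $\mathcal F$ consists of functions bounded by $1$. Let $R(f)$ and $R_n(f)$ be the population and empirical squared losses of $f$, minus those of the regression function. Let $N(t)$ be the largest $t$-covering number of $\mathcal F$ in empirical $L^1$ distance over all sets of $n$ points. For $\alpha,\beta>0$,
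\[
\P\Bigl\{\exists f\in\mathcal F:\ R(f)-R_n(f)\ge\tfrac12\bigl(\alpha+\beta+R(f)\bigr)\Bigr\}\le14N(\beta/40)e^{-\alpha n/2568}.
\]

By Sauer's lemma, $s$-sparse vectors produce at most $p^s(n+1)^s$ sign patterns on $n$ points. The simplex of weights has a $t$-net in $\ell_1$ of size at most $(1+2/t)^r$. With $\beta=1/n$, our class therefore satisfies
\[
N(\beta/40)\le\bigl(p(n+1)\bigr)^{rs}(1+80n)^r.
\]
For $\alpha=CrsL/n$, the exceptional probability is at most $\delta$. Since $R_n(f_{\widehat\mu})\le0$, outside the exceptional event we have $\En(\widehat\mu-\mu^\star)=R(f_{\widehat\mu})\le\alpha+\beta$.

\section{Proof of Theorem~\ref{thm_max}}

Let $\gamma=\delta/n\le\eps/8$, and let $G$ be a $\gamma$-net of the $s$-sparse unit vectors with $|G|\le(3p/\gamma)^s$. Replace each $w_j^\star$ by a nearest point $v_j\in G$. Keeping the same queries and labels, each response changes with probability at most $\gamma/2$. At a cost of $\delta/2$ in probability, we may therefore suppose that the data come from $\mu=\frac1r\sum_j\delta_{v_j}$.

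Set $\lambda=8\log(10r)/\eps$, and consider
\[
u(z)=u^\mu_\lambda(z)=\frac1r\sum_{j=1}^r\bigl(e^{-\lambda\theta(z,v_j)}-e^{-\lambda\theta(z,-v_j)}\bigr).
\]
Since $\|v_j+v_k\|\ge\omega-2\gamma\ge\eps/8$, we have $u(v_j)\ge0.9/r$ for every $j$. If $z$ is at distance at least $\eps/8$ from all the $v_j$, then $u(z)\le0.1/r$. Lemma~\ref{lem:est} and a union bound give estimates with
\[
\max_{z\in G}|\widehat u(z)-u(z)|\le C\sqrt{\lambda sL/n}\le0.3/r
\]
with probability at least $1-\delta/2$.

On this event, the set $\{z\in G:\widehat u(z)\ge1/(2r)\}$ contains every $v_j$, and each of its points is at distance less than $\eps/8$ from some $v_j$. Output a maximal subset with pairwise distances at least $\eps/4$. No two output points are at distance less than $\eps/8$ from the same $v_j$, so there are at most $r$ of them. The Hausdorff error is at most $\eps/4+\gamma\le\eps$.

\section{Proof of Theorem~\ref{thm_lb}}

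\textit{The prior.} All vectors are supported on the first $s$ coordinates. Independently for each $j$, draw $z_j$ uniformly from the unit sphere of $\R^s$, draw $u_j$ uniformly from the unit sphere of $z_j^\perp\subset\R^s$, and set
\[
w_j^\star=z_j\cos\alpha+u_j\sin\alpha.
\]
For part (a), use equal weights and $\alpha=\arcsin(8\eps)$, and call every index \emph{marked}. For part (b), take $\alpha=\pi/2$ and mark $\lfloor r/2\rfloor$ indices. The marked indices share weight $8\eps$ equally, and the others share the remaining weight equally. In both cases, all weights are at most $2/r$, and the $w_j^\star$ are independent and uniform. Hence, with probability at least $1-r^2e^{-s/8}\ge3/4$, we have $|w_j^{\star\top}w_k^\star|\le1/2$ for all $j\ne k$. This gives the stated separation.

\textit{Information about one vector.} Fix a marked $j$. Let $V$ consist of the queries, the randomness of the scheme, $z_j$, and all $w_k^\star$ with $k\ne j$. The responses are independent given $V$ and $w_j^\star$, so
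\[
I:=I(w_j^\star;y_1,\ldots,y_n\mid V)\le\sum_{i=1}^nI(w_j^\star;y_i\mid V).
\]
A query that vanishes on the first $s$ coordinates contributes zero. For any other query $x_i$, let $q$ be the probability, given $V$, that $w_j^{\star\top}x_i$ and $z_j^\top x_i$ have different signs. For fixed $x_i$, the variable $q$ depends only on $z_j$, and rotational invariance gives $\E q=\alpha/\pi$. Given $V$, the information in $y_i$ is at most the binary entropy $H(q)$.

Suppose further that the other components place weight at least $1/8$ on each side of $x_i^\perp$. Then both possible response probabilities lie in $[1/8,7/8]$, and they differ by $a_j^\star$. Bounding relative entropy by the $\chi^2$ divergence improves the estimate to
\[
\tfrac{64}{7}(a_j^\star)^2q(1-q)\le10(a_j^\star)^2H(q).
\]
The signs of the other components are fair coins, independent of each other and of $z_j$. By Hoeffding's inequality, the balance condition fails with probability at most $2e^{-r/64}$; for $r<4$ this bound is trivial. Concavity of $H$ now gives
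\[
I\le n\bigl(10(a_j^\star)^2+2e^{-r/64}\bigr)H(\alpha/\pi).
\]
The right side is at most $Cn\eps\log(1/\eps)/r^2$ in part (a), and at most $Cn\eps^2/r^2$ in part (b). In both cases, $I\le s/100$ when the constant $c$ in the theorem is small enough.

\textit{Conclusion.} Let $B_j$ be the event that some output vector lies within $(\sin\alpha)/4$ of $w_j^\star$. Given $z_j$, a fixed ball of that radius confines $u_j$ to a set of diameter at most $1/2$. Such a set lies in a cap $\{u:u^\top u'\ge7/8\}$, whose probability is at most $e^{-(s-1)/3}$. Thus $B_j$ would have probability at most $re^{-(s-1)/3}$ if the responses were independent of $w_j^\star$ given $V$. Applying the data processing inequality to the indicator of $B_j$, as in the continuum Fano inequality~\cite{DW}, yields
\[
\P(B_j)\le\frac{I+\log2}{(s-1)/3-\log r}\le\frac18.
\]
By Markov's inequality, with probability at least $3/4$, the event $B_j$ fails for at least half of the marked indices. Then $D_1$ exceeds $(\sin\alpha)/8$ times the total marked weight, which is $\eps$ in both cases. In part (a), the Hausdorff error also exceeds $(\sin\alpha)/4=2\eps$. This failure and the separation hold together with probability at least $1/2$, so some separated mixture has the claimed property.

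\section{Proof of Theorem~\ref{thm_eff}}

Throughout this appendix, constants may depend on a fixed integer $d\ge3$.

\begin{lemma}\label{lem:low}
Let $\mu^\star$ be any equal-weight mixture of $r$ unit vectors in $\R^d$. From $n_0$ Gaussian queries, one can compute in time polynomial in $r$ and $n_0$ an equal-weight mixture $\widehat\mu$ with
\[
\E\,\Do(\widehat\mu,\mu^\star)\le Cr^2\Lambda^{d+3}/n_0,\qquad\Lambda=\log(2n_0).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:low}}

Since $\Do\le2$, we may assume $n_0\ge2$ and disregard events of probability $O(1/n_0)$. Let $J=\lceil\log_2n_0\rceil$, and let $\lambda$ range over $2,4,\ldots,2^J$.

Put $\gamma=n_0^{-d}$. Let $G$ consist of the normalized integer points on the boundary of $[-1/\gamma,1/\gamma]^d$. This set is symmetric, $c\gamma$-separated, and $C\gamma$-dense in the sphere. Consequently, a cap of radius $t\ge\gamma$ contains at most a fraction $Ct^{d-1}$ of $G$. Writing $\|u\|_G^2=|G|^{-1}\sum_{z\in G}u(z)^2$, we also have
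\begin{equation}\label{eq:grid}
\|u\|_{L^2}^2\le C\|u\|_G^2+C\gamma^2\,\mathrm{Lip}(u)^2,
\end{equation}
where $L^2$ refers to the uniform probability measure on the sphere. As in the proof of Theorem~\ref{thm_max}, we may suppose that $\mu^\star$ is supported on $G$. The replacement changes the data with probability at most $Cn_0\gamma$, and changes $\Do$ by at most $C\gamma$.

\textit{Fitting.} Write $u_\lambda=u_\lambda^{\mu^\star}$ for the function defined in~\eqref{eq:u}. With probability at least $1-1/n_0$, Lemma~\ref{lem:est} gives estimates satisfying $|\widehat u_\lambda-u_\lambda|\le t_\lambda:=C\sqrt{\lambda\Lambda/n_0}$ on $G$, for all $\lambda$. Set $\widetilde u_\lambda=\widehat u_\lambda$ where $|\widehat u_\lambda|>2t_\lambda$, and $\widetilde u_\lambda=0$ elsewhere. Then $|\widetilde u_\lambda-u_\lambda|\le\min\{|u_\lambda|,3t_\lambda\}$. Outside the $2r$ caps of angular radius $d\Lambda/\lambda$ around the $\pm w_j^\star$, we have $|u_\lambda|\le(2n_0)^{-d}$. It follows that
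\[
\sum_\lambda\lambda^{d-2}\|\widetilde u_\lambda-u_\lambda\|_G^2
\le C\sum_\lambda\lambda^{d-2}\Bigl(r(\Lambda/\lambda)^{d-1}t_\lambda^2+n_0^{-2d}\Bigr)\le\frac{Cr\Lambda^{d+1}}{n_0}.
\]
Let $\widetilde\mu$ minimize $\sum_\lambda\lambda^{d-2}\|u_\lambda^\mu-\widetilde u_\lambda\|_G^2$ over all probability measures $\mu$ on $G$. This is a convex quadratic program of polynomial size. Put $\sigma=\widetilde\mu-\mu^\star$. The triangle inequality, \eqref{eq:grid}, and $\mathrm{Lip}(u_\lambda^\sigma)\le C\lambda$ give
\begin{equation}\label{eq:scales}
\sum_\lambda\lambda^{d-2}\|u_\lambda^\sigma\|_{L^2}^2\le Cr\Lambda^{d+1}/n_0.
\end{equation}

To pass to $\En(\sigma)$, let $\sigma_k$ be the component of $\sigma$ in the spherical harmonics of degree $k$. That space has dimension at most $Ck^{d-2}$, so $\|\sigma_k\|_{L^2}^2\le Ck^{d-2}$ for $k\ge1$. The Funk--Hecke formula gives
\[
f_\sigma=\sum_{k\text{ odd}}b_k\sigma_k,\qquad
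u_\lambda^\sigma=2\sum_{k\text{ odd}}\kappa_\lambda(k)\sigma_k,\qquad
\kappa_\lambda(k)=\E\bigl[e^{-\lambda\theta}P_k(\cos\theta)\bigr].
\]
Here $\theta$ is the angle between a fixed and a uniform unit vector, and $P_k$ is the Gegenbauer polynomial normalized by $P_k(1)=1$. The multipliers of the hemispherical transform satisfy $|b_k|\le Ck^{-d/2}$~\cite{Rub,GK}.

Since $|P_k|\le1$ on $[-1,1]$, Bernstein's inequality for trigonometric polynomials gives $P_k(\cos\theta)\ge1-k^2\theta^2/2$. Moreover, $\E e^{-\lambda\theta}\ge c\lambda^{1-d}$ and $\E\theta^2e^{-\lambda\theta}\le C\lambda^{-1-d}$. Hence there is $c_0>0$ such that $\kappa_\lambda(k)\ge c\lambda^{1-d}$ whenever $k\le c_0\lambda$. For $1\le k\le c_02^J$, the smallest such $\lambda$ in our range is at most $Ck$, and therefore $b_k^2\le C\lambda^{d-2}\kappa_\lambda(k)^2$. The remaining degrees contribute at most $C\sum_{k>c_02^J}k^{-2}\le C/n_0$ to $\En(\sigma)=\|f_\sigma\|_{L^2}^2$. By~\eqref{eq:scales},
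\begin{equation}\label{eq:fit}
\En(\widetilde\mu-\mu^\star)\le Cr\Lambda^{d+1}/n_0.
\end{equation}

\textit{Rounding.} Draw the nested partitions $\Pa_\lambda$ independently of the data, and define
\[
T(\nu)=\sum_\lambda\lambda^{-1}\sum_{Q\in\Pa_\lambda}\nu^\circ(Q)^2.
\]
Let $\widehat\mu$ minimize $T(\mu-\widetilde\mu)$ over equal-weight mixtures $\mu$ on $G$. The nonempty sets $(Q\cup-Q)\cap G$ form a tree of polynomial size. The cost at a node depends only on $(r\mu(Q),r\mu(-Q))\in\{0,\ldots,r\}^2$, and these counts add over children. Dynamic programming therefore finds $\widehat\mu$ in polynomial time.

By the triangle inequality, $T(\widehat\mu-\mu^\star)\le4T(\widetilde\mu-\mu^\star)$. By Lemma~\ref{lem:kernel}, the expectation of the right side over the partitions is at most $8\pi J\En(\widetilde\mu-\mu^\star)$. With probability at least $1-1/n_0$, every cell of every $\Pa_\lambda$ meets $G$ in a set of diameter at most $C\Lambda/\lambda$. Apply Lemma~\ref{lem:tree} with the trivial partition at level $0$. Since $|t|\le rt^2$ for every multiple $t$ of $1/r$,
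\[
\Do(\widehat\mu,\mu^\star)\le C\Lambda r\,T(\widehat\mu-\mu^\star)+C\Lambda/n_0.
\]
Taking expectations and using~\eqref{eq:fit} proves the lemma.

\subsection{Assembling the projections}

Set $d=2+\lceil30/\eta\rceil$, $m=\lceil Cs\log(2p)\rceil$, $n_0=\lfloor n/m\rfloor$, and $L_0=\log(2pn)$. We may assume $n\ge r^2m$, since the theorem is otherwise trivial. Draw $B\in\R^{(d-1)\times p}$ and $\Phi\in\R^{m\times p}$ with independent standard Gaussian entries. Let $A_i$ be $B$ with the $i$-th row of $\Phi$ appended. For each $i\le m$, make $n_0$ queries $A_i^\top\xi$, with independent standard Gaussian $\xi\in\R^d$. The responses are those of an equal-weight mixture of the vectors
\[
v_{ij}=A_iw_j^\star/\|A_iw_j^\star\|,\qquad j=1,\ldots,r.
\]

\textit{Two events.} Put $R=Cr^{2/(d-2)}\sqrt{L_0}$. With probability at least $29/30$,
\begin{equation}\label{eq:planes}
R^{-1}\|h\|\le\|Bh\|\le\|A_ih\|\le R\|h\|\quad\text{for all }i,j,k\text{ and }h\in\mathrm{span}(w_j^\star,w_k^\star).
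\end{equation}
For the lower bound, note that the least singular value of a matrix with two columns is at least $2^{-1/2}$ times the smaller distance from one column to the span of the other. For a $(d-1)\times2$ Gaussian matrix, it is thus below $t$ with probability at most $Ct^{d-2}$. A union bound over pairs completes the argument. The upper bound follows from Gaussian tails and a union bound.

For unit $w,w'$ and $a,a'>0$, one has $\|aw-a'w'\|\ge\sqrt{aa'}\|w-w'\|$. Together with~\eqref{eq:planes}, this shows that each of the maps
\begin{equation}\label{eq:maps}
w\mapsto Bw/\|Bw\|,\qquad w\mapsto A_iw/\|A_iw\|
\end{equation}
changes distances among the $\pm w_j^\star$ by a factor between $R^{-2}$ and $R^2$.

The second event, also of probability at least $29/30$, is that
\begin{equation}\label{eq:rip}
\frac1m\|\Phi h\|_1\ge\frac12\|h\|-\frac{\|h\|_1}{8\sqrt s}\qquad\text{for all }h\in\R^p.
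\end{equation}
It suffices to consider the set $\mathcal K$ of unit vectors with $\|h\|_1\le4\sqrt s$. By~\cite[Lemma 2.1]{PV}, for a standard Gaussian vector $g$,
\[
\E\sup_{h\in\mathcal K}\Bigl|\frac1m\|\Phi h\|_1-\sqrt{2/\pi}\Bigr|\le\frac4{\sqrt m}\E\sup_{h\in\mathcal K}|g^\top h|\le16\sqrt{\frac{2s\log(2p)}m}.
\]
Markov's inequality gives~\eqref{eq:rip} when the constant in $m$ is large enough. From now on, fix $B$ and $\Phi$ for which both events hold.

\textit{Aligning the lists.} Apply Lemma~\ref{lem:low} to the $i$-th group of queries. Let $\widehat v_{i1},\ldots,\widehat v_{ir}$ be its output and $e_i$ its $D_1$ error. The $v_{ij}$ satisfy Assumption~\ref{as} with $\omega/R^2$ in place of $\omega$, so Lemma~\ref{lem:odd}(a) gives
\begin{equation}\label{eq:ei}
\E e_i\le CR^2r^2L_0^{d+3}/(\omega n_0).
\end{equation}
For a unit vector $v=(v',v_d)\in\R^{d-1}\times\R$, define
\[
(\beta(v),\zeta(v))=v/\max\{\|v'\|,R^{-2}\}.
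\]
This map is $2R^4$-Lipschitz. Writing $q_j=w_j^\star/\|Bw_j^\star\|$, we have $\beta(v_{ij})=Bq_j$ and $\zeta(v_{ij})=(\Phi q_j)_i$.

Reorder each list to minimize $\sum_j\|\beta(\widehat v_{ij})-\beta(\widehat v_{1j})\|$, which is an assignment problem. Since $\beta(v_{ij})$ does not depend on $i$, the minimum is at most $2R^4r(e_i+e_1)$. For the analysis, let $\tau_i$ be an optimal matching that pairs $\widehat v_{ij}$ with $v_{i\tau_i(j)}$, and label the true vectors so that $\tau_1$ is the identity. The triangle inequality gives
\[
\sum_j\|Bq_{\tau_i(j)}-Bq_j\|\le4R^4r(e_i+e_1).
\]
The distortion bounds for~\eqref{eq:maps} then yield $\sum_j\|v_{i\tau_i(j)}-v_{ij}\|\le4R^8r(e_i+e_1)$. Hence
\begin{equation}\label{eq:align}
\sum_j|\zeta(\widehat v_{ij})-(\Phi q_j)_i|\le2R^4\sum_j\|\widehat v_{ij}-v_{ij}\|\le10R^{12}r(e_i+e_1).
\end{equation}

\textit{Decoding each vector.} Let $z_j=(\zeta(\widehat v_{ij}))_{i\le m}$, and solve the linear program
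\[
\widehat q_j\in\arg\min_q\ \frac1m\|\Phi q-z_j\|_1+\frac{\|q\|_1}{8\sqrt s}.
\]
Put $h=\widehat q_j-q_j$ and $\rho_j=\|\Phi q_j-z_j\|_1/m$, and let $S$ be the support of $q_j$. Optimality gives
\[
\frac1m\|\Phi h\|_1\le2\rho_j+\frac{\|h_S\|_1-\|h_{S^c}\|_1}{8\sqrt s}.
\]
By~\eqref{eq:rip} and $\|h_S\|_1\le\sqrt s\|h\|$, we obtain $\|h\|\le8\rho_j$. Output $\widehat w_j=\widehat q_j/\|\widehat q_j\|$, or any unit vector if $\widehat q_j=0$. Since $\|q_j\|\ge1/R$, we have $\|\widehat w_j-w_j^\star\|\le16R\rho_j$. By~\eqref{eq:align},
\[
D_1(\widehat\mu,\mu^\star)\le\frac{160R^{13}}m\sum_{i=1}^m(e_i+e_1).
\]
By~\eqref{eq:ei} and Markov's inequality, this is at most $CR^{15}r^2sL_0^{d+4}/(\omega n)$ with probability at least $29/30$. As $R^{15}\le Cr^\eta L_0^{15/2}$, the theorem follows.

\section{Technical lemmas}\label{sec_tech}

Let independent standard Gaussian vectors arrive according to a Poisson process of rate $\pi$. Let $\Pa_\lambda$ partition the sphere by the signs of the inner products with the vectors that have arrived by time $\lambda$. These partitions are nested. Each arrival separates $u$ and $v$ with probability $\theta(u,v)/\pi$, so the two points share a cell of $\Pa_\lambda$ with probability $e^{-\lambda\theta(u,v)}$. Define
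\[
K(u,v)=\E\bigl[\sgn(u^\top x)\sgn(v^\top x)\bigr]=\frac2\pi\arcsin(u^\top v),
\]
so that $\En(\sigma)=\iint K\,d\sigma\,d\sigma$, and define
\begin{equation}\label{eq:u}
M_\lambda(u,v)=e^{-\lambda\theta(u,v)}-e^{-\lambda\theta(u,-v)},\qquad u_\lambda^\sigma(z)=\int M_\lambda(z,w)\,d\sigma(w).
\end{equation}

\begin{lemma}\label{lem:kernel}
For every $\lambda>0$, one has $0\preceq M_\lambda\preceq\pi\lambda K$ in the positive semidefinite order of kernels. Moreover, every signed measure $\sigma$ satisfies
\[
\E\sum_{Q\in\Pa_\lambda}\sigma^\circ(Q)^2\le2\pi\lambda\,\En(\sigma).
\]
\end{lemma}

\begin{proof}
With $t=u^\top v$, we have $M_\lambda(u,v)=2e^{-\pi\lambda/2}\sinh(\lambda\arcsin t)$. Write
\[
\sinh(\lambda\arcsin t)=\sum_{k\text{ odd}}\beta_kt^k,\qquad\arcsin t=\sum_{k\text{ odd}}\alpha_kt^k.
\]
The first function solves $(1-t^2)g''-tg'=\lambda^2g$. Hence $\beta_1=\lambda$ and $(k+1)(k+2)\beta_{k+2}=(k^2+\lambda^2)\beta_k$. The $\alpha_k$ obey the same recursion with $\lambda=0$, starting from $\alpha_1=1$. The product formula for $\cosh$ gives
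\[
0\le\frac{\beta_k}{\alpha_k}=\lambda\prod_{i<k,\ i\text{ odd}}\Bigl(1+\frac{\lambda^2}{i^2}\Bigr)\le\lambda\cosh\frac{\pi\lambda}2\le\lambda e^{\pi\lambda/2}.
\]
Thus both $M_\lambda$ and $\pi\lambda K-M_\lambda$ are power series in $u^\top v$ with nonnegative summable coefficients. They are positive semidefinite because
\[
\iint(u^\top v)^k\,d\sigma(u)\,d\sigma(v)=\Bigl\|\int w^{\otimes k}\,d\sigma(w)\Bigr\|_{\mathrm F}^2\ge0.
\]
Finally, $\E\sum_Q\sigma^\circ(Q)^2=\iint e^{-\lambda\theta}\,d\sigma^\circ\,d\sigma^\circ=2\iint M_\lambda\,d\sigma\,d\sigma$.
\end{proof}

\begin{lemma}\label{lem:tree}
Consider successively finer partitions of a finite set at levels $0,\ldots,J$, where the cells at level $j$ have diameter at most $\ell_j$. If a signed measure $\nu$ gives mass zero to each cell at level $0$, then every $1$-Lipschitz $\phi$ satisfies
\[
\int\phi\,d\nu\le\sum_{j=1}^J\ell_{j-1}\sum_{Q\text{ at level }j}|\nu(Q)|+\ell_J|\nu|.
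\]
\end{lemma}

\begin{proof}
Choose a point in every nonempty cell. On each cell at level $j$, let $\phi_j$ equal the value of $\phi$ at the chosen point. Then $\int\phi_0\,d\nu=0$ and $|\phi-\phi_J|\le\ell_J$. Each difference $\phi_j-\phi_{j-1}$ is constant on the cells at level $j$ and bounded by $\ell_{j-1}$ in absolute value. Summing these differences proves the claim.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $\mu^\star$ satisfy Assumption~\ref{as}, and let $\mu$ be a probability measure.
\begin{enumerate}
\item[(a)] One has $D_1(\mu,\mu^\star)\le(6/\omega)\Do(\mu,\mu^\star)$.
\item[(b)] If both are equal-weight mixtures of $r$ vectors and $2r\Do(\mu,\mu^\star)<\omega$, then $D_1(\mu,\mu^\star)\le2\Do(\mu,\mu^\star)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $d_+(w)$ and $d_-(w)$ be the distances from $w$ to $\{w_j^\star\}$ and $\{-w_j^\star\}$, and put $t=d_-/(d_++d_-)$. Since $d_++d_-\ge\omega$, the function $t$ is $(1/\omega)$-Lipschitz. Also, $t(-w)=1-t(w)$. Given a $1$-Lipschitz $\phi$, subtract a constant so that $-2\le\phi\le0$, and define
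\[
\psi(w)=t(w)\phi(w)-t(-w)\phi(-w).
\]
This function is odd, with Lipschitz constant at most $1+4/\omega\le6/\omega$. The difference $\psi(w)-\phi(w)=-(1-t(w))(\phi(w)+\phi(-w))$ is nonnegative and vanishes on the support of $\mu^\star$. Therefore $\int\phi\,d(\mu-\mu^\star)\le\int\psi\,d(\mu-\mu^\star)$, which proves the bound.

(b) Let $w_1,\ldots,w_r$ be the vectors of $\mu$. The counting measures of the multisets $\{w_j\}\cup\{-w_j^\star\}$ and $\{w_j^\star\}\cup\{-w_j\}$ differ by $r(\mu-\mu^\star)^\circ$. The odd part of a $1$-Lipschitz function is $1$-Lipschitz, so any $1$-Lipschitz function has integral at most $2r\Do$ against this difference. By Kantorovich duality and Birkhoff's theorem, the multisets have a perfect matching of total length at most $2r\Do<\omega$. No edge can join some $-w_k^\star$ to some $w_j^\star$. Hence the $w_j^\star$ are matched to the $w_k$, and $rD_1\le2r\Do$.
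\end{proof}

\begin{lemma}\label{lem:est}
Suppose that $n$ Gaussian queries are answered by a mixture $\mu$ supported on a known finite set $G$. For each $z\in G$ and $\lambda>0$, one can compute in time polynomial in $|G|$ and $n$ an estimate of $u_\lambda^\mu(z)$ whose error is at most $C\sqrt{\lambda\log(2/\delta)/n}$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Regard $K$ and $M=M_\lambda$ as matrices indexed by $G$, and let $K^+$ be the pseudoinverse of $K$. By Lemma~\ref{lem:kernel}, the range of $M$ lies in that of $K$, and $M^{1/2}K^+M^{1/2}\preceq\pi\lambda I$. Let $\alpha=K^+Me_z$, where $e_z$ is the coordinate vector of $z$. Then
\[
K\alpha=Me_z,\qquad\alpha^\top K\alpha\le\pi\lambda M(z,z)\le\pi\lambda.
\]
The independent variables $y_i\sum_{v\in G}\alpha_v\sgn(v^\top x_i)$ therefore have mean $u_\lambda^\mu(z)$ and second moment at most $\pi\lambda$. If $n\ge C\log(2/\delta)$, their median of means has the stated accuracy~\cite{LM}. Otherwise the estimate zero suffices, since $|u_\lambda^\mu(z)|\le\sqrt{\pi\lambda}$.
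\end{proof}

\end{document}
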